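\documentclass[11pt,oneside]{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{exa}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{P_{\rm one}}
\newcommand{\dust}{P_{\rm dust}}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large Consistent Gibbs partitions without small blocks}

\vspace{1cm}

{\bf Abstract}
\end{center}

Gibbs partitions whose blocks all have size at least $r\ge2$ are enumerated by
the associated partial Bell polynomials. They cannot be consistent in the usual
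sense. We study consistency under deletion of a random element, where a block
is discarded as soon as its size falls below $r$. Every law which is consistent
in this sense is a unique mixture of Poisson paintboxes with $r$-th power
summable rates. Apart from mixtures of two trivial laws, those of Gibbs form
have an index $\alpha\in[-\infty,r)$, whereas the usual consistency requires
$\alpha<1$. We determine the extreme laws for every $\alpha$ and find two new
phases. The non-trivial extreme laws come from stable bridges for
$1\le\alpha<2$, and from exponentially tilted Poisson processes for
$2\le\alpha<r$. In the latter phase the Martin boundary also contains a segment
of non-extreme laws. For $1<\alpha<r$, under each non-trivial extreme law, the
largest block of a partition of $n$ elements has size of order $n^{1/\alpha}$.

\vspace{.5cm}

\noindent
2020 Mathematics Subject Classification: 60C05, 60G09, 60J50, 05A17

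\vspace{.3cm}

\noindent
Keywords: random partition, Gibbs partitions, associated partial Bell
polynomials, paintbox, Martin boundary, stable bridge, extremes.

\section{Introduction}

Tables of counts are often reported with their small entries removed. Species
seen only once are dropped from sequencing data, rare words from vocabularies,
and small cells from official statistics. A random partition describing such
data has no block smaller than some threshold $r$. In the absence of a
threshold, the consistent Gibbs partitions \cite{GP,Pitman} are standard
models. This paper determines what takes their place when $r\ge2$.

We first define the objects. Fix an integer $r\ge2$. An {\it $r$-partition} is
a finite sequence of integers $\lambda=(\lambda_1\ge\cdots\ge\lambda_k\ge r)$.
We write $n=\sum_i\lambda_i$ for its size and $m_j$ for the number of its
blocks of size $j$, and we put $\lambda_i=0$ for $i>k$. Given non-negative
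weights $(w_j,\,j\ge r)$, let
\begin{equation}
W(\lambda):=n!\prod_{j\ge r}\left(\frac{w_j}{j!}\right)^{m_j}\frac1{m_j!},
\qquad B_{n,k,(r)}(w_\bullet):=\sum_\lambda W(\lambda),
\label{W}
\end{equation}
where the sum is over the $r$-partitions of size $n$ with $k$ blocks. These
sums are the {\it associated partial Bell polynomials} of Mano \cite{Mano}.

A {\it deletion} removes one of the $n$ elements, chosen uniformly. If its
block is left with $r-1$ elements, the whole block is discarded. This is what
happens to a thresholded table when the underlying sample is reduced. A
deletion lowers the size by $1$ or by $r$, but it always lowers the {\it rank}
\[
N:=n-(r-1)k
\]
by one. Let $(\Lambda_N,\,N\ge0)$ be a sequence of random $r$-partitions, where
$\Lambda_N$ has rank $N$. We call the sequence, and its law,
{\it $r$-consistent} if for every $N$, given $\Lambda_N$, the partitions
$\Lambda_{N-1},\dots,\Lambda_0$ are distributed as the results of successive
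deletions. The law is then determined by the probabilities $g(\lambda)$ that
the sequence visits $\lambda$. It has {\it Gibbs form} if
\begin{equation}
g(\lambda)=v_{n,k}W(\lambda)
\label{Gibbs}
\end{equation}
for some non-negative weights $(v_{n,k})$ and $(w_j)$. There are two
{\it trivial} laws: $\one$, under which there is always a single block, and
$\dust$, under which all blocks have size $r$.

For $r=1$ these definitions reduce to the usual ones, and there are three
classical theorems. Kingman \cite{Kingman} represented every consistent law by
a paintbox with summable frequencies. Gnedin and Pitman \cite{GP} showed that
non-trivial consistent Gibbs laws are indexed by $\alpha\in[-\infty,1)$, and
identified the extreme laws in the three phases $\alpha<0$, $\alpha=0$ and
$0<\alpha<1$. Kerov \cite{Kerov} showed that the further requirement
$v_{n,k}=v_k/c_n$ characterizes the Ewens-Pitman family with parameters
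$(\alpha,\theta)$.

Our question comes from \cite{Mano}, where the distribution of the smallest
size in a consistent Gibbs partition is expressed by $B_{n,k,(r)}(w_\bullet)$
with $w_{j+1}/w_j=j-\alpha$ and $\alpha<1$. Only the ratios with $j\ge r$
matter in these polynomials, and they are positive for all $\alpha<r$. Is there
a consistent random partition behind the polynomials when $1\le\alpha<r$? We
show that there is, and we extend all three classical theorems to $r\ge2$.

In the paintbox, summable frequencies are replaced by $r$-th power summable
rates (Theorem~\ref{thm:paintbox}). The index of a Gibbs law ranges over
$[-\infty,r)$, and the main result, Theorem~\ref{thm:main}, lists the extreme
laws for every index. A fourth phase begins at $\alpha=1$ and, if $r\ge3$, a
fifth at $\alpha=2$. In the fifth phase the Martin boundary is strictly larger
than the set of extreme laws (Theorem~\ref{thm:limits}). Kerov's requirement
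leaves, besides mixtures of the trivial laws, only the analogues of the axes
$(0,\theta)$ and $(\alpha,0)$, and the second axis extends to $0<\alpha<r$
(Theorem~\ref{thm:Kerov}). Under a non-trivial extreme law the largest size has
order $n/\log n$ for $\alpha=1$ and $n^{1/\alpha}$ for $1<\alpha<r$
(Theorem~\ref{thm:sizes}). Sublinear growth of the largest size is known as
microclustering \cite{Zanella}. By Kingman's theorem, it occurs in an
exchangeable partition of the positive integers only if all blocks are
singletons.

The closest precedent for the range $\alpha<r$ is due to Arratia, Liggett and
Williamson \cite{ALW}. They found the laws of a single count which are
invariant under thinning followed by conditioning to be at least $r$, and these
laws appear in (\ref{p}) below. For $r=2$ a partition is a disjoint union of
cliques, and deletion is vertex sampling with isolated vertices removed. That
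case of Theorem~\ref{thm:paintbox} is therefore closely related to the sampling
theory of sparse exchangeable graphs \cite{VR,BCCV}. The arguments for
Section~2, and for the classification when $\alpha\le0$, are adapted from
\cite{GP}. For $\alpha>0$ we study a random walk conditioned on its endpoint.
Its stable and Gaussian regimes \cite{Liggett,KM}, and the competition of the
latter with a single big jump \cite{BBY}, are known phenomena. We derive the
versions that we need from local limit theorems. Asymptotics of Gibbs
partitions without a consistency requirement are treated in \cite{Stufler}.

Section~2 identifies the admissible weights, and Section~3 gives the paintbox
representation. Section~4 contains the classification and its consequences.
The proofs are collected in Section~5, and a local limit estimate is placed in
the appendix. Throughout, $(x)_i$ and $[x]_i$ denote the rising and the falling
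factorial with $i$ factors.

\section{Associated partial Bell polynomials and consistency}

For $-\infty\le\alpha<r$ define the {\it weights of index $\alpha$}, and
coefficients $\gamma_{n,k}$, by
\begin{equation}
\begin{array}{lll}
w_j=(r-\alpha)_{j-r},\quad&\gamma_{n,k}=n-\alpha k,\quad&-\infty<\alpha<r,\\
w_j=1,&\gamma_{n,k}=k,&\alpha=-\infty.
\end{array}
\label{weights}
\end{equation}

\begin{pro}\label{pro:weights}
If an $r$-consistent law has Gibbs form and is not a mixture of the two trivial
laws, then its $w$-weights can be chosen as in $(\ref{weights})$ for some
$\alpha\in[-\infty,r)$. For these weights, a non-negative array $(v_{n,k})$
defines an $r$-consistent law by $(\ref{Gibbs})$ if and only if
$v_{0,0}=v_{r,1}=1$ and
\begin{equation}
v_{n,k}=\gamma_{n,k}v_{n+1,k}+\binom{n+r-1}{r-1}v_{n+r,k+1},
\qquad k\ge1,\quad n\ge rk.
\label{rec}
\end{equation}
\end{pro}

Let $\cG_\alpha$ be the convex set of $r$-consistent Gibbs laws with weights of
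index $\alpha$. It contains both trivial laws. Convergence of laws will always
mean pointwise convergence of $g$, and $\cG_\alpha$ is compact in this
topology.

For $1\le k\le N$ and $n=N+(r-1)k$, the {\it microcanonical distribution} on
the $r$-partitions of rank $N$ with $k$ blocks is
\[
M_{N,k}(\lambda):=\frac{W(\lambda)}{B_{n,k,(r)}(w_\bullet)}.
\]
Let $Q_{N,k}$ be the law of $(\Lambda_0,\dots,\Lambda_N)$ when $\Lambda_N$ has
distribution $M_{N,k}$ and the other terms are obtained by deletions. The set
of limit points of $Q_{N,k}$ as $N\to\infty$ is the {\it Martin boundary}.
Write $K_N$ for the number of blocks of $\Lambda_N$. For two laws, $Q\preceq Q'$
means that at each rank where both are defined, the number of blocks is
stochastically not larger under $Q$ than under $Q'$.

\begin{pro}\label{pro:monotone}
For weights of index $\alpha$, a deletion maps $M_{N,k}$, $N\ge2$, to a mixture
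of $M_{N-1,k}$ and $M_{N-1,k-1}$, where an undefined term has weight zero. The
Martin boundary is contained in $\cG_\alpha$, and $Q_{N,k}\preceq Q_{N,k'}$
whenever $k\le k'$.
\end{pro}

A law in $\cG_\alpha$ is determined by the distributions of the $K_N$. Thus
$\preceq$ is a partial order on $\cG_\alpha$, with least element $\one$ and
greatest element $\dust$.

\begin{exa}
For $\alpha=-\infty$ and $\alpha=0$ the numbers $B_{n,k,(r)}(w_\bullet)$ are,
up to normalization, the $r$-associated Stirling numbers of the second and the
first kind. Indexed by $(N,k)$, they form the higher-order Stirling triangles
studied in \cite{DS}.
\end{exa}

\section{Ordered sizes and the paintbox}

In this section no Gibbs form is assumed. Let
\[
\nabla:=\Big\{x=(x_1\ge x_2\ge\cdots\ge0):\ \sum_{i\ge1}x_i^r\le1\Big\},
\]
which is compact in the product topology. For $x\in\nabla$ put
$x_0:=1-\sum_{i\ge1}x_i^r$. Take independent Poisson processes
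$Y_0,Y_1,\dots$ with
\[
\EE Y_0(t)=x_0t^r/r!,\qquad \EE Y_i(t)=x_it,\quad i\ge1.
\]
Let $\Lambda(t)$ consist of $Y_0(t)$ blocks of size $r$, together with a block
of size $Y_i(t)$ for each $i\ge1$ such that $Y_i(t)\ge r$. It is finite,
because $\PP(Y_i(t)\ge r)\le(x_it)^r$. Each jump of $\Lambda(t)$ raises the
rank by one. The {\it paintbox} $P_x$ is the law of its successive states.

For a non-empty $r$-partition define $x(\lambda)\in\nabla$ by
\[
x_i(\lambda)^r:=\frac{[\lambda_i]_r}{\sum_j[\lambda_j]_r},
\]
and let $Q_\lambda$ be the law of the sequence obtained from $\lambda$ by
deletions.

\begin{thm}\label{thm:paintbox}
The laws $P_x$, $x\in\nabla$, are $r$-consistent and depend continuously on
$x$. Moreover:
\begin{enumerate}
\item[(i)] Under $P_x$ we have $x(\Lambda_N)\to x$ almost surely.
\item[(ii)] If the rank of $\lambda$ tends to infinity and $x(\lambda)\to x$,
then $Q_\lambda\to P_x$.
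\item[(iii)] Every $r$-consistent law equals $\int P_x\,\pi(dx)$ for a unique
probability measure $\pi$ on $\nabla$.
\end{enumerate}
\end{thm}

Since $\sum_j[\lambda_j]_r\ge n$, we have $\lambda_1\ge x_1(\lambda)n^{1/r}$.
This gives a lower bound on the largest size.

\begin{cor}\label{cor:lower}
Along an $r$-consistent sequence, almost surely either all blocks have size
$r$, or $\liminf\lambda_1/n^{1/r}>0$.
\end{cor}

For a ranked non-negative sequence $\xi$ with $0<\|\xi\|_r<\infty$ we write
$P_\xi$ for $P_{\xi/\|\xi\|_r}$. By a change of the time scale, $P_\xi$ is
generated by the rates $\xi_i$ themselves, with $Y_0=0$. If $\xi$ is random, we
call $\EE P_\xi$ the law {\it directed by} $\xi$. Point processes on
$(0,\infty)$ will be identified with their ranked sequences of points.

\section{The $r$-consistent Gibbs partitions}

\subsection{Explicit families}

For $\alpha>0$ and real $b$ put
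\[
\nu_b(dy):=\alpha y^{-\alpha-1}e^{-by}\,dy,\qquad y>0.
\]
We use three families of laws.
\begin{itemize}
\item For $\alpha<0$, let $F_m$ be directed by $m$ independent gamma variables
of shape $-\alpha$, or by $m$ equal rates if $\alpha=-\infty$. Thus $F_1=\one$,
and we put $F_\infty:=\dust$.
\item For $\alpha=0$ and $0<\theta<\infty$, let $E_\theta$ be directed by the
Poisson process of intensity $\theta y^{-1}e^{-y}dy$. We put $E_0:=\one$ and
$E_\infty:=\dust$.
\item For $0<\alpha<r$ and $0\le b<\infty$, let $G_b$ be directed by the
Poisson process of intensity $\nu_b$. We put $G_\infty:=\dust$.
\end{itemize}
In the last family, $\alpha<r$ is exactly the condition for $\|\xi\|_r<\infty$.

\begin{pro}\label{pro:families}
Each of the three families lies in $\cG_\alpha$ and is continuous in its
parameter, endpoints included. For $0<\theta<\infty$ the $v$-weights of
$E_\theta$ are
\begin{equation}
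v_{n,k}=\frac{\{\theta(r-1)!\}^k}{(n-1)!}\int_0^1u^{n-1}(1-u)^{\theta-1}
\exp\Big(\theta\sum_{j=1}^{r-1}\frac{u^j}{j}\Big)du,
\label{vE}
\end{equation}
and those of $G_0$ are
\begin{equation}
v_{n,k}=\frac{\{\alpha(r-1)!\}^k\,(k-1)!}{\alpha\,(n-1)!}.
\label{vG}
\end{equation}
\end{pro}

\begin{exa}\label{exa:CRP}
By (\ref{vG}) and the identities (\ref{inflow}) below, $G_0$ has a simple
sequential description. Start with one block of size $r$. From a partition of
size $n$ with $k$ blocks, add an element to a given block of size $j$ with
probability $(j-\alpha)/n$, or add a new block of $r$ elements with probability
$\alpha k/n$. This is the Chinese restaurant process with parameters
$(\alpha,0)$ \cite{Pitman}, except that each table is opened by $r$ customers
together. It makes sense for all $0<\alpha<r$.
\end{exa}

For $0<\alpha<2$ a fourth family is needed. Put
$\chi(\eps):=\alpha\eps^{1-\alpha}/(\alpha-1)$ if $\alpha\ne1$, and
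$\chi(\eps):=\log(1/\eps)$ if $\alpha=1$. For a Poisson process $\xi$ of
intensity $\nu_0$,
\[
T:=\lim_{\eps\to0}\Big(\sum_{\xi_i>\eps}\xi_i-\chi(\eps)\Big)
\]
is a spectrally positive stable variable. Let $I:=(0,\infty)$ if $\alpha<1$,
and $I:=\mathbb R$ if $\alpha\ge1$. We use the following facts
\cite{Sato,Zolotarev}. The density $f$ of $T$ is continuous, vanishes at
$\pm\infty$, and is positive exactly on $I$. Also
$f(\tau)\sim\alpha\tau^{-\alpha-1}$ as $\tau\to\infty$, and
$\EE e^{-bT}<\infty$ for $b\ge0$.

For $\tau\in I$ let $\xi^\tau$ be this Poisson process conditioned on $T=\tau$,
that is, the jumps of a stable bridge from $0$ to $\tau$. To be precise,
$\xi^\tau$ is the point process with factorial moment measures
\begin{equation}
\frac{f(\tau-y_1-\cdots-y_l)}{f(\tau)}\,\nu_0(dy_1)\cdots\nu_0(dy_l),
\qquad l=1,2,\dots
\label{bridge}
\end{equation}
Let $H_\tau$ be directed by $\xi^\tau$. We put $H_\infty:=\one$ and
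$H_{\inf I}:=\dust$.

\subsection{The classification}

\begin{thm}\label{thm:main}
Let $r\ge2$ and $-\infty\le\alpha<r$. Every law in $\cG_\alpha$ is a unique
mixture of the extreme points of $\cG_\alpha$. These are the following distinct
laws:
\begin{enumerate}
\item[(a)] for $\alpha<0$, the laws $F_m$, $m=1,2,\dots,\infty$;
\item[(b)] for $\alpha=0$, the laws $E_\theta$, $0\le\theta\le\infty$;
\item[(c)] for $0<\alpha<1$, the laws $H_\tau$, $0\le\tau\le\infty$;
\item[(d)] for $1\le\alpha<2$, the laws $H_\tau$, $-\infty\le\tau\le\infty$;
\item[(e)] for $2\le\alpha<r$, the laws $G_b$, $0\le b\le\infty$, and the
isolated point $\one$.
\end{enumerate}
\end{thm}

\begin{rem}
In (a)--(c) the rates of a non-trivial law are summable. The law is then
obtained from one of the extreme partitions of \cite{GP} by suppressing the
blocks smaller than $r$. In (d) and (e) the rates of a non-trivial law are not
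summable, by (\ref{count}) below. The uniqueness in Theorem~\ref{thm:paintbox}
shows that such a law cannot be obtained in this way from any exchangeable
partition of the positive integers.
\end{rem}

Theorem~\ref{thm:main} is deduced from a description of the Martin boundary.
For $0<\alpha<r$ put $\kappa:=\Gamma(r)/\Gamma(r-\alpha)$, and let $X$ have the
distribution
\begin{equation}
p_j:=\PP(X=j)=\alpha\kappa\frac{\Gamma(j-\alpha)}{j!},\qquad
\PP(X\ge j)=\kappa\frac{\Gamma(j-\alpha)}{\Gamma(j)},\qquad j\ge r.
\label{p}
\end{equation}
This is the extension of Sibuya's distribution found in \cite{ALW}. For
$\alpha>1$ its mean is $\mu=\alpha(r-1)/(\alpha-1)$, and for $\alpha>2$ it has
a finite variance $\sigma^2$. Put $a_k:=(\kappa k)^{1/\alpha}$,
\[
\ell_k:=\begin{cases}0,&\alpha<1,\\ k\,\EE[X;X\le a_k],&\alpha=1,\\
\mu k,&\alpha>1,\end{cases}
\qquad
d_k:=\begin{cases}a_k,&\alpha<2,\\ a_k\log(8k),&\alpha=2,\\
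\sigma^2k/a_k,&\alpha>2,\end{cases}
\]
and
\[
z_{N,k}:=\frac{n-\ell_k}{d_k},\qquad n=N+(r-1)k.
\]
The factor $8$ only serves to make $k/d_k$ increasing.

\begin{thm}\label{thm:limits}
Consider a sequence of pairs $(N,k)$ with $1\le k\le N$ and $N\to\infty$.
\begin{enumerate}
\item[(i)] If $\alpha<0$ and $k\to m\le\infty$, then $Q_{N,k}\to F_m$.
\item[(ii)] If $\alpha=0$ and $k/\log N\to\theta\in[0,\infty]$, then
$Q_{N,k}\to E_\theta$.
\item[(iii)] If $0<\alpha<2$ and $z_{N,k}\to\tau\in[\inf I,\infty]$, then
$Q_{N,k}\to H_\tau$.
\item[(iv)] Let $2\le\alpha<r$. If $z_{N,k}\to-b$ with $0<b\le\infty$, then
$Q_{N,k}\to G_b$. If $\liminf z_{N,k}>0$, then $Q_{N,k}\to\one$. If
$z_{N,k}\to0$, then each limit point of $Q_{N,k}$ has the form
\begin{equation}
(1-q)G_0+q\one,\qquad0\le q\le1,
\label{segment}
\end{equation}
and every $q\in[0,1]$ is obtained from some such sequence.
\end{enumerate}
In particular, the Martin boundary coincides with the set of extreme points of
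$\cG_\alpha$ if and only if $\alpha<2$.
\end{thm}

\begin{rem}
Gnedin and Pitman \cite[Section~3]{GP} used a specially constructed graph to
show that a Martin boundary may contain non-extreme points. Here this happens
for a triangle of Bell polynomials, the simplest case being $r=3$ and
$w_j=(j-3)!$. We do not locate the sequences which produce a given $q$. For
random walks, the position of the transition to a single big jump is studied in
\cite{BBY}.
\end{rem}

The next theorem is the counterpart of Kerov's characterization.

\begin{thm}\label{thm:Kerov}
Consider a law in $\cG_\alpha$ which is not a mixture of the two trivial laws.
Its $v$-weights have the form $v_{n,k}=v_k/c_n$, with $c_n>0$, if and only if
either $\alpha=0$ and the law is $E_\theta$ with $0<\theta<\infty$, or
$0<\alpha<r$ and the law is $G_0$.
\end{thm}

\subsection{The largest size}

Let $0<\alpha<r$, and consider a law in $\cG_\alpha$ whose mixing measure in
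Theorem~\ref{thm:main} gives no mass to the trivial laws. The proofs will show
that it is directed by a sequence $\xi$ which satisfies
\begin{equation}
\lim_{\eps\to0}\eps^\alpha\,\#\{i:\xi_i>\eps\}=1\qquad\text{almost surely.}
\label{count}
\end{equation}
The processes defining $H_\tau$ and $G_b$ are already normalized in this way.

\begin{thm}\label{thm:sizes}
Under such a law, almost surely along $(\Lambda_N)$, we have $m_j/k\to p_j$ for
every $j\ge r$ and $\lambda_1/a_k\to\xi_1\in(0,\infty)$. Moreover,
\[
\lambda_1\sim\begin{cases}
\xi_1\,n/\sum_i\xi_i,&0<\alpha<1,\\
\xi_1\,n/\log n,&\alpha=1,\\
\xi_1\,(\kappa n/\mu)^{1/\alpha},&1<\alpha<r.
\end{cases}
\]
Under $G_b$, $0\le b<\infty$, we have
$\PP(\xi_1\le y)=\exp\{-\nu_b(y,\infty)\}$.
\end{thm}

Taking $\alpha$ close to $r$ shows that the exponent $1/r$ in
Corollary~\ref{cor:lower} cannot be increased.

\section{Proofs}

The letter $c$ denotes positive constants, which may change from line to line.

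\subsection{Proof for the paintbox}

\begin{proof}[Proof of Theorem~\ref{thm:paintbox}]
(i) The processes $r!Y_0(t)/t^r$ and $[Y_i(t)]_r/t^r$, $i\ge1$, are independent
non-negative reverse martingales. By the law of large numbers they converge to
their means $x_0$ and $x_i^r$. Their sum is a reverse martingale of mean one,
so it converges almost surely and in $L^1$. The limit is at least one by
Fatou's lemma, and hence equals one. Therefore
\[
\limsup_{t\to\infty}\,\sup_{i>m}\frac{[Y_i(t)]_r}{t^r}\le\sum_{i>m}x_i^r
\]
for every $m$, while each block counted by $Y_0$ contributes only $r!/t^r$. It
follows that the $i$-th largest block of $\Lambda(t)$ has size $x_it+o(t)$, and
that $x(\Lambda(t))\to x$.

(ii) Put $L^r:=\sum_i[\lambda_i]_r$. Since $L^r\ge n$, we have $L\to\infty$ and
$\lambda_i/L\to x_i$. Give the elements independent arrival times, uniform on
$[0,L]$, and let $\tilde Y_i(t)$ count the arrivals from block $i$ up to time
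$t$. The counts which are at least $r$ form an $r$-partition
$\tilde\Lambda(t)$. As $t$ decreases from $L$, the next element to leave
$\tilde\Lambda(t)$ is always uniform among its elements. So the successive
states of $\tilde\Lambda$ have law $Q_\lambda$.

For fixed $m$, the processes $\tilde Y_1,\dots,\tilde Y_m$ converge to
$Y_1,\dots,Y_m$ in total variation on bounded time intervals. Let $m\to\infty$
so slowly that the total variation distances still tend to zero and
$\sum_{i>m}x_i(\lambda)^r\to x_0$. Then $\lambda_{m+1}/L\le m^{-1/r}+r/L\to0$.
For fixed $t$,
\[
\sum_{i>m}\PP(\tilde Y_i(t)>r)
\le\sum_{i>m}\binom{\lambda_i}{r+1}\Big(\frac tL\Big)^{r+1}
\le t^{r+1}\frac{\lambda_{m+1}}L\to0,
\]
and $\PP(\tilde Y_i(t)\ge r)=(1+o(1))x_i(\lambda)^rt^r/r!$ uniformly in $i>m$.
The times at which the blocks $i>m$ reach size $r$ thus form a null array of
independent points, whose total intensity on $[0,t]$ tends to $x_0t^r/r!$. By
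the Poisson limit theorem they converge to the jump times of $Y_0$,
independently of the first $m$ blocks. Also
$\sum_{i>m}\PP(Y_i(t)\ge r)\to0$. The process $\Lambda$ has infinitely many
jumps, which occur at distinct times and do not accumulate. Hence any fixed
number of initial states of $\tilde\Lambda$ converge in law to those of
$\Lambda$.

By (i), every $x\in\nabla$ is a limit as in (ii). So $P_x$ is $r$-consistent,
and a diagonal argument shows that $x\mapsto P_x$ is continuous. By (i) this
map is also injective.

(iii) For an $r$-consistent sequence, the conditional law of
$(\Lambda_0,\dots,\Lambda_N)$ given $\Lambda_N,\Lambda_{N+1},\dots$ is
$Q_{\Lambda_N}$. By the reverse martingale theorem, $Q_{\Lambda_N}$ converges
almost surely. By (ii), injectivity and compactness, $x(\Lambda_N)$ then
converges to a random $x\in\nabla$, and $Q_{\Lambda_N}\to P_x$. Taking
expectations gives the representation. By (i), $\pi$ must be the law of
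$\lim x(\Lambda_N)$.
\end{proof}

Part (ii) and Skorokhod's representation have a consequence that we will use
repeatedly. If $\lambda$ has law $M_{N,k}$ with $N\to\infty$, and $x(\lambda)$
converges in distribution to a random $x$, then $Q_{N,k}\to\EE P_x$.

\subsection{Proofs for the weights and the explicit families}

Let $D(\lambda',\lambda)$ be the probability that a deletion turns $\lambda'$
into $\lambda$. A non-negative function $g$ with $g(\emptyset)=1$ defines an
$r$-consistent law if and only if
$g(\lambda)=\sum_{\lambda'}g(\lambda')D(\lambda',\lambda)$ for all $\lambda$.
Suppose that all $w_j$ are positive, put $u_j:=w_{j+1}/w_j$, and let
$\lambda^+$ be $\lambda$ with an additional block of size $r$. Then
\begin{equation}
\begin{split}
\sum_{\lambda'\ne\lambda^+}W(\lambda')D(\lambda',\lambda)
&=W(\lambda)\sum_{i=1}^ku_{\lambda_i},\\
W(\lambda^+)D(\lambda^+,\lambda)&=W(\lambda)\binom{n+r-1}{r-1}w_r.
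\end{split}
\label{inflow}
\end{equation}
Indeed, $W(\lambda)$ is the total weight of the set partitions of
$\{1,\dots,n\}$ with block sizes $\lambda$, and by symmetry we may delete the
element with the largest label. In the first identity, the element $n+1$ joins
one of the $k$ blocks. In the second, the element $n+r$ forms a block with
$r-1$ of the others.

\begin{proof}[Proof of Proposition~\ref{pro:weights}]
If the law is not a mixture of the trivial laws, the measure $\pi$ of
Theorem~\ref{thm:paintbox} charges $\{0<x_1<1\}$. Hence $g((j,r))>0$ for all
$j\ge r$. So all $w_j$ and all $v_{n,2}$, $n\ge2r$, are positive. For a
partition with two blocks of sizes $i$ and $j$, (\ref{inflow}) gives
\[
v_{n,2}=(u_i+u_j)v_{n+1,2}+\binom{n+r-1}{r-1}w_rv_{n+r,3},\qquad n=i+j.
\]
Thus $u_i+u_j$ depends only on $i+j$, and $(u_j,\,j\ge r)$ is a positive
arithmetic progression. It is either constant or proportional to $j-\alpha$
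with $\alpha<r$. For $A,B>0$ the substitution $w_j\mapsto AB^jw_j$,
$v_{n,k}\mapsto A^{-k}B^{-n}v_{n,k}$ preserves (\ref{Gibbs}), and a suitable
choice gives (\ref{weights}). For these weights
$\sum_iu_{\lambda_i}=\gamma_{n,k}$, so (\ref{inflow}) turns the equation for
$g$ into (\ref{rec}).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:monotone}]
The first assertion follows from (\ref{inflow}), because
$\sum_iu_{\lambda_i}$ depends only on $(n,k)$. By iteration, the marginal of
$Q_{N,k}$ at each rank is a mixture of microcanonical distributions, so every
limit point has Gibbs form. The mixing weights are the marginals of a Markov
chain with steps $0$ and $-1$. Run two copies from $k\le k'$, independently
until they meet and together afterwards. They never cross, which proves the
last assertion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:families}]
Under $P_\xi$, the number $g(\lambda)$ is the expected number of jumps of
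$\Lambda(t)$ into $\lambda$. Since
$\xi_i\PP(Y_i(t)=j-1)=(j/t)\PP(Y_i(t)=j)$, the expected rate of these jumps at
time $t$ is
\[
\frac1t\,\EE\Big[\sum_iY_i(t)1\{Y_i(t)\ge r\};\ \Lambda(t)=\lambda\Big].
\]
The sum equals $n$ on the event. Therefore, for random $\xi$ as well,
\begin{equation}
g(\lambda)=n\int_0^\infty\PP(\Lambda(t)=\lambda)\frac{dt}t.
\label{occupation}
\end{equation}

For $F_m$ the counts $Y_i(t)$ are independent and identically distributed,
either negative binomial or Poisson. For $j\ge r$ their probabilities have the
form $A(t)B(t)^jw_j/j!$. Hence $\PP(\Lambda(t)=\lambda)/W(\lambda)$ depends
only on $(t,n,k)$, and $F_m\in\cG_\alpha$.

For a Poisson process of intensity $sy^{-\alpha-1}e^{-by}dy$, the
multiplicities $m_j$ of $\Lambda(t)$ are independent Poisson variables with
means $s\Gamma(j-\alpha)t^j(b+t)^{\alpha-j}/j!$. So (\ref{occupation}) gives
Gibbs form with
\[
v_{n,k}=\frac{\{s\Gamma(r-\alpha)\}^k}{(n-1)!}
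\int_0^\infty t^{n-1}(b+t)^{k\alpha-n}e^{-\psi(t)}dt,
\]
where
\[
\psi(t):=\frac{s\Gamma(r-\alpha)}{(r-1)!}\int_0^tu^{r-1}(b+u)^{\alpha-r}du
\]
is the mean number of blocks of $\Lambda(t)$. For $(\alpha,s,b)=(0,\theta,1)$,
the substitution $u=t/(1+t)$ gives (\ref{vE}). For $(s,b)=(\alpha,0)$ we have
$\psi(t)=t^\alpha/\kappa$, which gives (\ref{vG}).

For continuity, it suffices to show that $\xi/\|\xi\|_r$ is continuous in law.
The Poisson processes can be coupled by thinning so as to be continuous in
probability in $\ell^r$, for $0<\theta<\infty$ and for $0\le b<\infty$. For
$E_\theta$, the sequence $\xi/\|\xi\|_1$ has the Poisson-Dirichlet
distribution, whose sum of squares has mean $1/(1+\theta)$. So it tends to
$(1,0,\dots)$ as $\theta\to0$. After a change of scale, both $\theta\to\infty$
and $b\to\infty$ correspond to the intensity $sy^{-\alpha-1}e^{-y}dy$ with
$s\to\infty$. Then $\sum_i\xi_i^r/s\to\Gamma(r-\alpha)$ in probability, while
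$\EE\sum_i\xi_i^{2r}=O(s)$. Hence $\xi_1/\|\xi\|_r\to0$. The same holds for
$F_m$ as $m\to\infty$, by the law of large numbers.
\end{proof}

\subsection{Proofs for the Martin boundary}

\begin{proof}[Proof of Theorem~\ref{thm:limits} (i) and (ii)]
A law in $\cG_\alpha$ agrees up to rank $N$ with
$\sum_k\PP(K_N=k)Q_{N,k}$. Under $F_m$, $m<\infty$, we have $K_N=m$ eventually,
so $Q_{N,m}\to F_m$. If $k\to\infty$, Proposition~\ref{pro:monotone} shows that
each limit point $Q$ satisfies $F_m\preceq Q$ for all finite $m$. Hence
$Q=\dust$.

Under $E_\theta$, $0<\theta<\infty$, the number of blocks of $\Lambda(t)$ is a
Poisson process in $t$ with mean $\psi(t)\sim\theta\log t$. The rank of
$\Lambda(t)$ lies between $Y_1(t)-r$ and $\sum_iY_i(t)$, both of which grow
linearly. Hence
\begin{equation}
K_N/\log N\to\theta\qquad\text{almost surely under }E_\theta.
\label{Klog}
\end{equation}
Now let $k/\log N\to\theta$, and let $Q$ be a limit point. By (\ref{Klog}) and
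Proposition~\ref{pro:monotone}, $E_{\theta'}\preceq Q$ for $\theta'<\theta$,
and $Q\preceq E_{\theta'}$ for $\theta'>\theta$. Continuity gives $Q=E_\theta$.
\end{proof}

For the rest of this subsection let $0<\alpha<r$. Let $X_1,X_2,\dots$ be
independent copies of $X$, with partial sums $S_k$. Since $p_j$ is proportional
to $w_j/j!$, the distribution $M_{N,k}$ is that of the ranked values of
$X_1,\dots,X_k$ given $S_k=n$. Note that $p_j\sim\alpha\kappa j^{-\alpha-1}$,
so that $k\PP(X>ya_k)\to y^{-\alpha}$.

\begin{lem}\label{lem:z}
For fixed $N$, the number $z_{N,k}$ is decreasing in $k$. If $N\to\infty$ and
$z_{N,k}$ is bounded above, then $k\to\infty$. Every point of $I$ is the limit
of $z_{N,k(N)}$ for some sequence $k(N)$.
\end{lem}

\begin{proof}
For $\alpha<1$, $\alpha=1$ and $\alpha>1$ respectively, $z_{N,k}$ equals
\[
\frac N{a_k}+(r-1)\frac k{a_k},\qquad
\frac N{a_k}+1-\frac{\EE[X;X\le a_k]}{r-1},\qquad
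\frac N{d_k}-\frac{r-1}{\alpha-1}\,\frac k{d_k}.
\]
Each term is non-increasing in $k$, and the first two assertions follow. The
same expressions show that $z_{N,1}\to\infty$, that $z_{N,N}\to\inf I$, and
that $z_{N,k}-z_{N,k+1}\to0$ whenever $z_{N,k+1}$ is bounded above and
$z_{N,k}$ is bounded below. This gives the last assertion.
\end{proof}

The next lemma controls all blocks but the largest, uniformly in the
conditioning.

\begin{lem}\label{lem:second}
Let $\lambda$ have law $M_{N,k}$, and put $Z(y):=\#\{i:\lambda_i>ya_k\}$. There
is a constant $c$, depending only on $r$ and $\alpha$, such that
\begin{equation}
\EE(Z(y)-1)_+\le cy^{-\alpha},\qquad y>0.
\label{second}
\end{equation}
Suppose that $k\to\infty$ and that $(\lambda_i/a_k)_{i\ge1}$ converges in
distribution in $[0,\infty]^{\mathbb N}$ to $\xi$, with $\xi_1>0$ almost
surely. Then $\sum_{i\ge2}\xi_i^r<\infty$ and $Q_{N,k}\to\EE P_\xi$, where
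$P_\xi$ means $\one$ if $\xi_1=\infty$.
\end{lem}

\begin{proof}
We may assume $k\ge2$. Put $t=ya_k$. If $i\ge j\ge r$ and $s=i+j$, then
$s/2\le i\le s-r$, so $p_i\le cp_{s-r}$. Summing over the smaller value gives
\[
\PP(X_1>t,X_2>t,X_1+X_2=s)\le c\,\PP(X>t)\,\PP(X_1>t,X_2=r,X_1+X_2=s).
\]
Multiply by $\PP(S_{k-2}=n-s)$ and sum over $s$. The result is
\[
\PP(X_1>t,X_2>t\mid S_k=n)\le c\,\PP(X>t)\,\PP(X_1>t\mid S_k=n).
\]
Hence $Z=Z(y)$ satisfies $\EE Z(Z-1)\le u\,\EE Z$ with $u=cy^{-\alpha}$.
Jensen's inequality gives $\EE Z\le1+u$. Therefore
\[
\EE(Z-1)_+\le\min\{1+u,\ u(1+u)\}\le2u,
\]
which is (\ref{second}). Integrating (\ref{second}) against $ry^{r-1}dy$, and
applying Markov's inequality to it, we obtain for all $\eps>0$ and $m\ge1$
\begin{equation}
\EE\sum_{i\ge2}\min(\lambda_i/a_k,\eps)^r\le c\eps^{r-\alpha},\qquad
\PP(\lambda_{m+1}>\eps a_k)\le\frac{c\eps^{-\alpha}}m.
\label{tails}
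\end{equation}
So $\sum_{i\ge2}(\lambda_i/a_k)^r$ is tight, and
$\sum_{i>m}(\lambda_i/a_k)^r\to0$ in probability as $m\to\infty$, uniformly in
$(N,k)$. Thus $x(\lambda)$ converges in distribution to the sequence which
equals $\xi/\|\xi\|_r$ if $\xi_1<\infty$, and $(1,0,\dots)$ otherwise.
Theorem~\ref{thm:paintbox} (ii) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits} (iii)]
{\it Interior values.} From the asymptotics of $p_j$,
\begin{equation}
\frac{\ell_k-k\EE[X;X\le\eps a_k]}{a_k}\to\chi(\eps),\qquad
k\EE[X^2;X\le\eps a_k]\le c\,\eps^{2-\alpha}a_k^2.
\label{truncated}
\end{equation}
Hence $(S_k-\ell_k)/a_k\to T$ in distribution. The lattice span of $X$ is one,
so Gnedenko's local limit theorem \cite[\S50]{GK} gives
\begin{equation}
\sup_j\big|a_k\PP(S_k=j)-f((j-\ell_k)/a_k)\big|\to0.
\label{LLT}
\end{equation}
Let $z_{N,k}\to\tau\in I$. Given $S_k=n$, the $l$-th factorial moment measure
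of the points $X_i/a_k$ puts the mass
\begin{equation}
[k]_l\,p_{j_1}\cdots p_{j_l}\,
\frac{\PP(S_{k-l}=n-j_1-\cdots-j_l)}{\PP(S_k=n)}
\label{moments}
\end{equation}
at $(j_1,\dots,j_l)/a_k$. By (\ref{LLT}), the ratio differs from
$f(\tau-\sum_ij_i/a_k)/f(\tau)$ by $o(1)$, uniformly. So (\ref{moments})
converges weakly to (\ref{bridge}) on $(\eps,\infty)^l$, for every $\eps>0$.
The limit has mass at most $\eps^{-\alpha l}\sup f/f(\tau)$ there, so the
method of moments applies. It shows that (\ref{bridge}) determines a point
process $\xi^\tau$, and that $(\lambda_i/a_k)\to\xi^\tau$ in distribution.

By (\ref{LLT}), conditioning on $S_k=n$ multiplies the probability of an event
depending on at most $\lceil k/2\rceil$ of the $X_i$ by at most a constant
depending on $\tau$. Split the variables into two halves. In each half, apply
Chebyshev's inequality to the number of $X_i$ exceeding $\eps a_k$, and to the
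sum of the remaining $X_i$. Using $S_k=n$ and (\ref{truncated}), and passing to
the limit, we obtain for $\delta>0$
\begin{align*}
\PP\big(|\eps^\alpha\#\{i:\xi^\tau_i>\eps\}-1|>\delta\big)
&\le c\,\eps^\alpha/\delta^2,\\
\PP\Big(\Big|\sum_{\xi^\tau_i>\eps}\xi^\tau_i-\chi(\eps)-\tau\Big|>\delta\Big)
&\le c\,\eps^{2-\alpha}/\delta^2.
\end{align*}
The Borel-Cantelli lemma along $\eps=l^{-2/\alpha}$, together with
monotonicity, shows that $\xi^\tau$ satisfies (\ref{count}). Along
$\eps=2^{-l}$ it gives
\begin{equation}
\lim_{l\to\infty}\Big(\sum_{\xi^\tau_i>2^{-l}}\xi^\tau_i-\chi(2^{-l})\Big)=\tau
\qquad\text{almost surely.}
\label{recover}
\end{equation}
In particular $\xi^\tau_1>0$, and Lemma~\ref{lem:second} yields
$Q_{N,k}\to H_\tau$. By Lemma~\ref{lem:z} and Proposition~\ref{pro:monotone},
$H_\tau$ belongs to $\cG_\alpha$ and is non-increasing in $\tau\in I$ with
respect to $\preceq$.

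{\it The upper endpoint.} By Fatou's lemma, (\ref{second}) and (\ref{tails})
hold for $\xi^\tau$ in place of $(\lambda_i/a_k)$, uniformly in $\tau$. So
$\sum_{i\ge2}(\xi_i^\tau)^r$ is tight. The number $Z$ of points of $\xi^\tau$
above $\tau/2$ has mean
\[
\EE Z=\int_{-\infty}^{\tau/2}f(y)\frac{\alpha(\tau-y)^{-\alpha-1}}{f(\tau)}\,dy.
\]
Since $f(\tau)\sim\alpha\tau^{-\alpha-1}$, Fatou's lemma gives
$\liminf_{\tau\to\infty}\EE Z\ge1$. Also $\EE(Z-1)_+\to0$, so
$\PP(\xi^\tau_1>\tau/2)\to1$. Hence $H_\tau\to\one$ as $\tau\to\infty$.

{\it The lower endpoint.} Mix the processes $\xi^\tau$ with the density
$e^{-b\tau}f(\tau)/\EE e^{-bT}$. By (\ref{bridge}), the mixture has factorial
moment measures $\nu_b^{\otimes l}$, so it is the Poisson process of intensity
$\nu_b$. Thus $G_b$ is a mixture of the $H_\tau$, $\tau\in I$. The monotone
limit $H$ of $H_\tau$ as $\tau\downarrow\inf I$ therefore satisfies
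$G_b\preceq H$ for all finite $b$. Letting $b\to\infty$ gives $H=\dust$.

Finally, suppose that $z_{N,k}\to\infty$. By Lemma~\ref{lem:z} and
Proposition~\ref{pro:monotone}, each limit point $Q$ satisfies
$Q\preceq H_\tau$ for all $\tau\in I$, so $Q=\one$. In the same way,
$z_{N,k}\to\inf I$ gives $Q=\dust$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits} (iv)]
{\it Finite limits of $z_{N,k}$.} Let $z_{N,k}\to-b$, where $b$ is any real
number. Fix $A>0$, and let $p'$ be the truncated and tilted law of
Lemma~\ref{lem:tilt} in the appendix. Exponential tilting does not change the
conditional law given the sum. Hence, given $\lambda_1\le Aa_k$, the block
sizes are $k$ independent variables of law $p'$ conditioned to have sum $n$.
Formula (\ref{moments}) holds with $p'$ in place of $p$, and by
Lemma~\ref{lem:tilt} (i) the ratio in it tends to one uniformly. Consequently,
given $\lambda_1\le Aa_k$, the sequence $(\lambda_i/a_k)$ converges to the
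Poisson process of intensity $\nu_b$ on $(0,A]$.

Pass to a subsequence along which $(\lambda_i/a_k)\to\xi$ in distribution in
$[0,\infty]^{\mathbb N}$. Let $A$ be a continuity point of the law of $\xi_1$.
On the event $\{\xi_1\le A\}$, if it has positive probability, $\xi$ is
conditionally the Poisson process just described. In particular $\xi_1>0$
almost surely, and for continuity points $A<A'$,
\[
\PP(\xi_1\le A)=\PP(\xi_1\le A')\exp\{-\nu_b(A,A']\}.
\]
If $b<0$, letting $A'\to\infty$ shows that $\xi_1=\infty$ almost surely, and
Lemma~\ref{lem:second} gives the limit $\one$. If $b\ge0$, letting
$A\to\infty$ shows that on $\{\xi_1<\infty\}$ the sequence $\xi$ is
conditionally the Poisson process of intensity $\nu_b$. The limit is then
$(1-q)G_b+q\one$, with $q=\PP(\xi_1=\infty)$.

We show that $q=0$ when $b>0$. Take $t_k\to b$ and $S'_k$ from
Lemma~\ref{lem:tilt} with $A=1$. Let $X''$ have the untruncated law
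proportional to $p_je^{-t_kj/a_k}$, and let $S''_k$ be the corresponding sums.
Since $t_k>0$ eventually, $k\PP(X''>ya_k)\le cy^{-\alpha}$. By
Lemma~\ref{lem:tilt} (i),
\[
\PP(S_k''=n)\ge\PP(X''\le a_k)^k\,\PP(S'_k=n)\ge c/s_k.
\]
With Lemma~\ref{lem:tilt} (ii), this gives
\[
\PP(\lambda_1>ya_k)\le
k\PP(X''>ya_k)\frac{\sup_j\PP(S''_{k-1}=j)}{\PP(S_k''=n)}\le cy^{-\alpha}.
\]
So $\xi_1<\infty$ almost surely, and $Q_{N,k}\to G_b$.

{\it Infinite limits.} We use Lemma~\ref{lem:z} and
Proposition~\ref{pro:monotone} as in part (iii). If $z_{N,k}\to\infty$,
comparison with a sequence for which $z\to1$ gives the limit $\one$. If
$z_{N,k}\to-\infty$, each limit point dominates every $G_b$, $0<b<\infty$, and
so equals $\dust$. The same comparison, with continuity at $b=0$, shows that
$G_0\preceq G_b$ for all $b$.

{\it Every $q$ occurs.} Put $h(Q):=Q(K_2=1)$. We claim that
\begin{equation}
\max_{k:\,|z_{N,k}|\le2}|h(Q_{N,k+1})-h(Q_{N,k})|\to0.
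\label{slow}
\end{equation}
It suffices to consider sequences along which $z_{N,k}$ converges. Undoing the
tilt in Lemma~\ref{lem:tilt} (i) gives $\PP(S_k=n)=e^{-o(k)}$. By Hoeffding's
inequality, $m_r/k\to p_r$ and $m_{r+1}/k\to p_{r+1}$ in probability under
$M_{N,k}$, and likewise under $M_{N,k+1}$.

Let $\lambda'$ be obtained from $\lambda$ by replacing a block of size $r+1$
with two blocks of size $r$. This preserves the rank. It is a bijection from
the partitions with $k$ blocks and $m_{r+1}\ge1$ onto those with $k+1$ blocks
and $m_r\ge2$. By (\ref{W}),
\[
\frac{M_{N,k+1}(\lambda')}{M_{N,k}(\lambda)}
=C_{N,k}\,\frac{m_{r+1}}{(m_r+1)(m_r+2)},
\]
where $C_{N,k}$ does not depend on $\lambda$. This ratio is constant up to a
factor $1+o(1)$ on a set of $M_{N,k}$-probability $1-o(1)$, whose image has
$M_{N,k+1}$-probability $1-o(1)$. So the law of $\lambda'$ is within $o(1)$ of
$M_{N,k+1}$ in total variation. Moreover, $x(\lambda')-x(\lambda)\to0$ in each
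coordinate. Along subsequences where $x(\lambda)$ converges in distribution,
$Q_{N,k}$ and $Q_{N,k+1}$ therefore have the same limit. This proves
(\ref{slow}).

By Example~\ref{exa:CRP}, $h_0:=h(G_0)=1-\alpha/r<1$, and $h(G_b)\le h_0$ for
all $b$. As $z_{N,k}$ runs from about $-1$ to about $1$, the number
$h(Q_{N,k})$ runs from $h(G_1)+o(1)$ to $1-o(1)$. For $0<q<1$, (\ref{slow})
provides $k(N)$ with $h(Q_{N,k})\to h_0+q(1-h_0)$. By the cases already proved,
this forces $z_{N,k}\to0$, and the limit is (\ref{segment}) with this $q$. The
values $q=0$ and $q=1$ follow by a diagonal argument.
\end{proof}

The last sentence of Theorem~\ref{thm:limits} follows by comparing (i)--(iv)
with Theorem~\ref{thm:main}, which we prove next.

\subsection{Proofs for the classification and the largest size}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The listed laws belong to $\cG_\alpha$ and depend continuously on a parameter
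in a compact space. For $H_\tau$ the continuity follows from
Theorem~\ref{thm:limits} (iii) and Lemma~\ref{lem:z} by a diagonal argument.
So their mixtures form a compact convex set $\mathcal M\subset\cG_\alpha$. By
Theorem~\ref{thm:limits} (i)--(iv), $\mathcal M$ contains the Martin boundary.

Metrize convergence by a norm $\sum_\lambda c_\lambda|g(\lambda)|$ with
positive summable $c_\lambda$, and put $g=0$ above rank $N$ for $Q_{N,k}$. By
compactness, $\max_k{\rm dist}(Q_{N,k},\mathcal M)\to0$. Any
$P\in\cG_\alpha$ agrees up to rank $N$ with a convex combination of the
$Q_{N,k}$, and the distance to $\mathcal M$ is a convex function. Hence
$P\in\mathcal M$.

For uniqueness we exhibit a measurable function of $(\Lambda_N)$ which equals
the parameter almost surely under each listed law. In (a) it is $\lim K_N$, and
in (b) it is $\lim K_N/\log N$, by (\ref{Klog}). For $\alpha>0$ we use
$x=\lim x(\Lambda_N)$. The trivial laws are recognized by $x=0$ and
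$x=(1,0,\dots)$. For the others, $x=\xi/\|\xi\|_r$ and $\xi$ satisfies
(\ref{count}); for $G_b$ this is the law of large numbers for Poisson
processes. Hence $\eps^\alpha\#\{i:x_i>\eps\}\to\|\xi\|_r^{-\alpha}$, and $x$
determines $\xi$. In (c) and (d), $\xi$ determines $\tau$ by (\ref{recover}).
In (e) put
\[
R(\eps):=\int_\eps^1y\,\nu_0(dy)-\sum_{\eps<\xi_i\le1}\xi_i,\qquad
V(\eps):=\int_\eps^1y^2\,\nu_0(dy).
\]
Since $\alpha\ge2$, we have $V(\eps)\to\infty$ as $\eps\to0$. Under $G_b$ the
variable $R(\eps)$ has mean $(b+o(1))V(\eps)$ and variance at most $V(\eps)$.
So $R(\eps)/V(\eps)\to b$ almost surely along the sequence defined by
$V(\eps_l)=l^2$.

The mixing measure is therefore the law of this function, and it is unique. It
follows that the listed laws are exactly the extreme points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Kerov}]
Sufficiency follows from (\ref{vE}) and (\ref{vG}). Conversely, let
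$v_{n,k}=v_k/c_n$. As in the proof of Proposition~\ref{pro:weights}, $v_1$ and
$v_2$ are positive. Put $U_n:=(n-1)!/c_n$, and put
$\rho_k:=v_{k+1}/\{(r-1)!\,v_k\}$ whenever $v_k>0$. Then (\ref{rec}) reads
\begin{equation}
nU_n=\gamma_{n,k}U_{n+1}+\rho_kU_{n+r},\qquad n\ge rk.
\label{product}
\end{equation}

Suppose $\alpha\ne0$. Subtracting the cases $k=1$ and $k=2$ shows that
$U_{n+r}/U_{n+1}$ is constant for $n\ge2r$. Hence $U_n/U_{n+1}$ is eventually
periodic, with period $r-1$. By the case $k=1$ there is a constant $\beta$ such
that, for $n\ge2r$, this ratio equals $\beta/n$ if $\alpha=-\infty$, and
$1+\beta/n$ otherwise. The first is impossible for a positive periodic
sequence, and the second forces $\beta=0$. So $U_n$ is constant for $n\ge2r$.
Now (\ref{product}) gives $\alpha=\rho_1>0$ and, inductively,
$\rho_k=\alpha k$. Downward induction in the case $k=1$ shows that $U_n$ is
constant for all $n\ge r$. Together with $v_{r,1}=1$, this is (\ref{vG}).

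Suppose $\alpha=0$. Then (\ref{product}) shows that all $\rho_k$ equal some
$\theta>0$, so that
\begin{equation}
v_{n,k+1}=\theta(r-1)!\,v_{n,k},\qquad k\ge1,\quad n\ge r(k+1).
\label{geometric}
\end{equation}
Let $\pi$ be the mixing measure in Theorem~\ref{thm:main} (b). For $n=4r+1$ and
$k=2,3,4$, the trivial laws contribute nothing to $v_{n,k}$. Let $J(s)>0$ be
the integral in (\ref{vE}) for this $n$, with $s$ in place of $\theta$. By
(\ref{geometric}),
\[
\int_{(0,\infty)}s^2(s-\theta)^2J(s)\,\pi(ds)=0.
\]
So $\pi$ is carried by $\{0,\theta,\infty\}$. The law $E_\theta$ itself
satisfies (\ref{geometric}). Hence the case $(n,k)=(2r+1,1)$ of
(\ref{geometric}) excludes mass at $0$, and the case $(n,k)=(3r,2)$ excludes
mass at $\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sizes}]
We follow the method of Karlin \cite{Karlin} for infinite urn schemes.
Condition on $\xi$, and put $Z(y):=\#\{i:\xi_i>y\}$. By (\ref{count}), the
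function $y^\alpha Z(y)$ is bounded and tends to one as $y\to0$. For $j\ge r$,
the number of blocks of $\Lambda(t)$ of size at least $j$ has mean
\[
\int_0^\infty Z(u/t)\frac{u^{j-1}e^{-u}}{(j-1)!}\,du
\sim t^\alpha\frac{\Gamma(j-\alpha)}{\Gamma(j)}
=\frac{t^\alpha}\kappa\,\PP(X\ge j).
\]
Let $Y$ be a Poisson variable of mean $u$, and put $\eta(u):=\EE[Y;Y\ge r]$.
Then $0\le\eta'(u)\le c\min(u^{r-1},1)$, and $\eta'(u)\to1$ as $u\to\infty$.
The size of $\Lambda(t)$ has mean
\[
\sum_i\eta(\xi_it)=\int_0^\infty Z(u/t)\eta'(u)\,du\sim
\begin{cases}
t\sum_i\xi_i,&\alpha<1,\\
t\log t,&\alpha=1,\\
t^\alpha\int\eta\,d\nu_0=\mu t^\alpha/\kappa,&\alpha>1.
\end{cases}
\]
Each of these random quantities is non-decreasing in $t$ and is a sum of
independent terms. Its variance is at most a constant times its mean; for the
size this follows from ${\rm Var}(Y1\{Y\ge r\})\le c\,\eta(u)$. Apply
Chebyshev's inequality and the Borel-Cantelli lemma along $t=(1+\delta)^l$, and
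let $\delta\to0$. This shows that each quantity is almost surely asymptotic to
its mean. In particular, $m_j/k\to p_j$ and $a_k\sim t$. The proof of
Theorem~\ref{thm:paintbox} (i) gives $\lambda_1\sim\xi_1t$, and eliminating $t$
yields the stated asymptotics. The last assertion is the void probability of
the Poisson process.
\end{proof}

\appendix

\section{A local limit estimate}

The following lemma uses the classical method of truncation and exponential
tilting; see \cite{KM,BBY} for related estimates. We need a version which
allows a tilt of either sign and includes the case $\alpha=2$.

\begin{lem}\label{lem:tilt}
Let $2\le\alpha<r$, $A>0$ and $s_k^2:=a_kd_k$. Suppose that $k\to\infty$ and
$(n-\mu k)/d_k\to-b\in\mathbb R$. There are $t_k\to b$ such that, for large
$k$, the law
\[
p'_j\propto p_je^{-t_kj/a_k},\qquad r\le j\le Aa_k,
\]
has mean $n/k$. Let $S'_l$ be a sum of $l$ independent variables of this law.
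\begin{enumerate}
\item[(i)] For fixed $l\ge0$, we have $s_k\PP(S'_{k-l}=n-j)\to(2\pi)^{-1/2}$
uniformly in $0\le j\le lAa_k$.
\item[(ii)] Let $p''$ be a law on the integers, depending on $k$, such that
$p''_j\ge cp_j$ for $r\le j\le Aa_k$ with a fixed $c>0$. Then the point
probabilities of its $(k-1)$-fold convolution are uniformly $O(1/s_k)$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $a_k=o(d_k)$ and $d_k=o(k)$. The ratio $s_k^2/k$ equals $\sigma^2$ if
$\alpha>2$, and is asymptotic to $\kappa\log k$ if $\alpha=2$. Write $\EE_A$
for expectation restricted to $\{X\le Aa_k\}$. The asymptotics of $p_j$ give
\[
\EE_A(X-\mu)=O\Big(\frac{a_k}k\Big),\qquad
\EE_AX(X-\mu)\sim\frac{s_k^2}k,\qquad
\EE_AX^3=o\Big(\frac{a_ks_k^2}k\Big).
\]
Expanding the exponential, we find that uniformly for bounded $t$,
\[
\EE_Ae^{-tX/a_k}\to1,\qquad
\EE_A(X-\mu)e^{-tX/a_k}=(-t+o(1))\frac{d_k}k.
\]
The intermediate value theorem now provides $t_k$. The same expansion shows
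that the variance of $p'$ is asymptotic to $s_k^2/k$. The summands are bounded
by $Aa_k=o(s_k)$, so by Lindeberg's theorem $(S'_{k-l}-n)/s_k$ converges to the
standard normal law.

Let $\varphi$ be the characteristic function of a law $p''$ as in (ii). Note
that $p'$ is such a law. Since $1-\cos v\ge2v^2/\pi^2$ for $|v|\le\pi$, we have
for $0<|u|\le\pi$
\begin{align*}
1-|\varphi(u)|^2&\ge p''_r\sum_jp''_j\{1-\cos(u(j-r))\}\\
&\ge cu^2\,\EE_A\big[(X-r)^2;\ X-r\le\pi/|u|\big].
\end{align*}
For large $k$, the last expectation is always at least $p_{r+1}$, and it is at
least $cs_k^2/k$ when $|u|\le k^{-1/4}$. Therefore
\[
|\varphi(u)|^{k-l}\le e^{-cs_k^2u^2}+e^{-c\sqrt k},\qquad|u|\le\pi.
\]
Fourier inversion gives (ii). For $p'$, this bound and the central limit
theorem allow us to pass to the limit in the inversion formula. Thus
$s_k\PP(S'_{k-l}=n-j)-(2\pi)^{-1/2}e^{-j^2/(2s_k^2)}\to0$ uniformly in $j$.
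Since $a_k=o(s_k)$, this proves (i).
\end{proof}

\end{document}
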